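\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title[How many long series are needed?]{How many long series are needed? Optimal rates and root-$n$ inference for stationary unbalanced panels under misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

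\begin{abstract}
This paper studies the pseudo-true parameter of a fixed effects (FE) estimator when the model may be misspecified and individuals are observed for different numbers of periods $T_i$. Individuals are i.i.d., each series is stationary with short memory given its individual effect, and the lengths are independent of the data. We cover linear regression, and nonlinear problems with smooth bounded scores and a strongly monotone equation for the individual effect. We exclude only affine estimating equations, which have no incidental parameters bias. We first show that, for every design, the minimax mean squared error has exact order $\sum_{k=1,2,4,\dots}k^{-2}(n_k+1)^{-1}$, where $n_k$ is the number of individuals with $T_i\ge k$. A multilevel half-panel jackknife attains this order. For linear regression we also find the exact order when autocovariances decay at a faster polynomial rate. Second, for i.i.d.\ lengths, a $\sqrt n$-consistent estimator exists if and only if $\sum_{k\ge1}k^{-3}/\Pr(T_i\ge k)<\infty$. Our estimator is then asymptotically normal and correctly centered, and clustered standard errors and the cross section bootstrap are valid, although the average length may be bounded. If the series diverges and $\E[T_i\mid T_i\ge k]=O(k)$, no positive bound on the mixing coefficients, however fast it decays, restores $\sqrt n$-consistency.
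\end{abstract}
\maketitle

\section{Introduction}

A fixed effects (FE) regression has a meaningful limit even when its model is wrong. \citet{GK14} assumed that individuals are i.i.d.\ and that each series is stationary and mixing given an individual effect $c_i$. They showed that the FE estimator converges to the slope of the best approximation to $\E[y_{it}\mid x_{it},c_i]$ of the form $g(c_i)+x_{it}'\beta$. Inference on this pseudo-true parameter meets the incidental parameters problem \citep{NS48,N81}. After a half-panel jackknife correction, their results for a balanced panel of $n$ individuals and $T$ periods require $n/T^3\to0$ or $n/T^4\to0$.

They also found that misspecification can slow the rate of convergence from $(nT)^{-1/2}$ to $n^{-1/2}$. Additional periods then serve mainly to remove bias, and it is no longer clear that every individual should supply them. This raises the question of the present paper: how many long series are needed, and how long must they be?

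Let individual $i$ be observed for $T_i$ consecutive periods, and define
\begin{equation}\label{R}
R=\sum_{k\in\K}\frac{1}{k^2(n_k+1)},\qquad n_k=\#\{i:T_i\ge k\},\qquad \K=\{1,2,4,8,\dots\}.
\end{equation}
We assume throughout that the series are conditionally stationary with short memory and that the lengths are independent of the data. We treat linear regression together with a class of smooth nonlinear FE problems. The lower bounds require that the estimating equation is not affine, which is true whenever an incidental parameters bias can occur.

Our first goal is to find the best attainable accuracy. Theorem \ref{thm1} shows that the minimax mean squared error lies between two constant multiples of $R$, for all $n$ and all $T_1,\dots,T_n$. The same quantity governs every problem in the class, and it is attained by a sum of half-panel jackknife differences that needs no bandwidth. For linear regression, Theorem \ref{thm2} gives the corresponding formula when the autocovariances decay like $h^{-r}$, $r\ge1$.

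Our second goal is inference. When the lengths are i.i.d.\ with $S(k)=\Pr(T_i\ge k)$, Theorem \ref{thm3} shows that a $\sqrt n$-consistent estimator exists if and only if
\begin{equation}\label{test}
\sum_{k=1}^\infty\frac{1}{k^3S(k)}<\infty .
\end{equation}
For $S(k)\asymp k^{-\tau}$ this means $\tau<2$, while the mean length is finite for $\tau>1$. Thus correctly centered inference on a large-$T$ parameter is possible with a bounded average length and no correctly specified model. Conversely, for $\tau\ge2$ every estimator fails at some fixed law, and this law can be chosen to mix at any prescribed positive rate. We also show that, under the conditions of \citet{GK14}, following some individuals for longer removes the restriction on the relative growth of $n$ and $T$. The follow-up adds a vanishing fraction of observations and leaves the asymptotic variance unchanged (Proposition \ref{prop2}).

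Existing bias corrections let the typical series grow. This is so for the analytical and jackknife corrections of \citet{HN04}, \citet{HK11} and \citet{DJ15}, and for the model-free analysis of \citet{OY19}. It is also so for the higher order methods of \citet{BJW24} and the exponentially accurate method of \citet{BDPW26}, which use a correct likelihood. Our estimator combines the half-panel jackknife of \citet{DJ15} with multilevel Monte Carlo \citep{G08,M11,RG15,BGP19}, and we claim no novelty for the telescoping device itself (see Remark \ref{rem:mlmc}). The main new step is the converse. We construct serial dependence at every time scale that shorter series cannot distinguish at all from an individual effect, and we measure how much the longer series reveal about it.

Section \ref{sec:setting} introduces the parameter and the estimator. Section \ref{sec:rates} gives the optimal rates, and Section \ref{sec:inference} treats inference. Section \ref{sec:examples} evaluates some designs, and Section \ref{sec:conclusion} discusses limitations. Proofs are in the Appendix.

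{\bf Notation}: We write $Qf=\int f\,dQ$ and $z^{\otimes2}=zz'$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$. The standard normal distribution function and density are $\Phi$ and $\phi$. We set $1/0=\infty$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $T_1,\dots,T_n$.

{\bf Note on asymptotics}: The results of Section \ref{sec:rates} are finite sample bounds for nonrandom lengths. In Sections \ref{sec:test} and \ref{sec:ccm} the distribution of the lengths is fixed and only $n$ grows. A common length $T\to\infty$ appears only in Section \ref{sec:follow}.

\section{The pseudo-true parameter and a multilevel jackknife}\label{sec:setting}

Individual $i$ has a latent sequence $(c_i,z_{i1},z_{i2},\dots)$ with components in Polish spaces, of which we observe $z_{i1},\dots,z_{iT_i}$, where $T_i\ge1$. The index $t$ counts periods from entry, and $z_{it}$ may contain lagged outcomes. Given $c_i$ the sequence is stationary, with marginal law $Q_{c_i}$. Let $\hat Q_{i,(s,t]}$ be the empirical law of $z_{i,s+1},\dots,z_{it}$.

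An FE problem is a map $F(\theta;Q)\in\mathbb R^p$, where $\theta$ ranges over a closed ball $\Theta\subset\mathbb R^p$ about the origin of radius at least one. The FE estimator sets an average of $F(\theta;\hat Q_{i,(0,T_i]})$ to zero. The pseudo-true parameter $\theta_0$ is the zero of
\[
G(\theta)=\E[F(\theta;Q_{c_i})].
\]
Throughout, $F$ is of one of the following two kinds.

{\em Problem L} (linear regression). Here $z=(y,x')'\in\mathbb R^{1+p}$ and $F(\theta;Q)=\Cov_Q(x,y-x'\theta)$. With $\tilde z_{it}=z_{it}-\E[z_{it}\mid c_i]$ and $A=\E[\tilde x_{it}\tilde x_{it}']$, we have $\theta_0=A^{-1}\E[\tilde x_{it}\tilde y_{it}]$. This is the parameter of \citet{GK14}.

{\em Problem N} (smooth nonlinear scores). An individual parameter $\gamma$ ranges over a closed Euclidean ball $\Gamma$ about the origin. The functions $u(z;\theta,\gamma)$ and $v(z;\theta,\gamma)$ have the dimensions of $\theta$ and $\gamma$, respectively. They are infinitely differentiable in $(\theta,\gamma)$ near $\Theta\times\Gamma$, and each derivative, including the one of order zero, is uniformly bounded. The symmetric part of $\partial_\gamma v$ is uniformly positive definite, and $\gamma'v(z;\theta,\gamma)>0$ for $\gamma$ on the boundary of $\Gamma$. For every law $Q$, the equation $Qv(\cdot;\theta,\gamma)=0$ then has a unique solution $\gamma(\theta,Q)$, which is interior. We put
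\[
F(\theta;Q)=Qu(\cdot;\theta,\gamma(\theta,Q)).
\]

Problem N covers static and dynamic FE logit and probit with bounded regressors, provided the profiled population effects lie in a known bounded interval for all $\theta\in\Theta$. A smooth convex penalty that vanishes on this interval gives the boundary condition without changing $G$. Average partial effects are included by appending components to $\theta$ and $u$. The likelihood need not be correct.

Define $\Delta_{i1}(\theta)=F(\theta;\hat Q_{i,(0,1]})$ and, for even $k$,
\[
\Delta_{ik}(\theta)=F(\theta;\hat Q_{i,(0,k]})-\tfrac12\{F(\theta;\hat Q_{i,(0,k/2]})+F(\theta;\hat Q_{i,(k/2,k]})\}.
\]
By stationarity, $\E[\Delta_{ik}]$ is the change in the mean of the estimating function when the length doubles from $k/2$ to $k$. These changes add up to $G$ over $k\in\K$. The half-panel jackknife extrapolates the unobserved changes from the last observed one. We instead estimate each change from the individuals for whom it is observed:
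\begin{equation}\label{est}
\bar\Delta_k=\frac1{n_k}\sum_{i:T_i\ge k}\Delta_{ik},\qquad \hat G=\sum_{k\in\K}\bar\Delta_k,\qquad \hat\theta\in\arg\min_{\theta\in\Theta}\|\hat G(\theta)\|,
\end{equation}
with $\bar\Delta_k=0$ if $n_k=0$. We call $\hat\theta$ the multilevel jackknife estimator.

\begin{remark}[The linear case]
Let $(\delta^y_{ik},\delta^{x\prime}_{ik})'$ be half the difference between the means of $z_{it}$ over $(0,k/2]$ and $(k/2,k]$. In Problem L we have $\Delta_{i1}=0$ and $\Delta_{ik}(\theta)=\delta^x_{ik}(\delta^y_{ik}-\delta^{x\prime}_{ik}\theta)$. So $\hat G(\theta)=0$ is the normal equation for the regression of $\delta^y_{ik}$ on $\delta^x_{ik}$ with weights $1/n_k$. The underlying identity is the Haar wavelet decomposition of a variance \citep{P95}.
\end{remark}

\section{Optimal rates under misspecification}\label{sec:rates}

We use the following conditions, in which $M$ is a constant.

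\begin{description}
\item[(C1)] The sequences $(c_i,z_{i1},z_{i2},\dots)$ are i.i.d.\ with law $P$ and independent of the lengths. Given $c_i$, the process $\{z_{it}\}$ is stationary.
\item[(C2)] $\E|\hat Q_{i,(0,k]}f-Q_{c_i}f|^4\le M/k^2$ for all $k\ge1$. In Problem L, $f$ ranges over the coordinates of $z$. In Problem N, it ranges over measurable functions with $|f|\le1$.
\item[(C3)] $G$ has a zero $\theta_0=\theta_0(P)$ in the interior of $\Theta$, and $\|G(\theta)\|\ge\|\theta-\theta_0\|/M$ on $\Theta$.
\end{description}

Let $\cP(M)$ be the set of laws $P$ satisfying (C1)--(C3), and let $\cP=\bigcup_M\cP(M)$. Condition (C2) is what we mean by short memory. By the moment inequality of \citet{Y80}, it follows from the mixing and moment conditions of \citet{GK14}, which are recalled in Section \ref{sec:follow}. Condition (C3) holds for some $M$ exactly when the zero is unique and interior and $J=\partial_\theta G(\theta_0)$ is nonsingular. The lower bounds need one condition on the problem itself.

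\begin{description}
\item[(C4)] For some $P\in\cP$ and some finitely supported laws $Q^0,Q^1$, the map $q\mapsto F(\theta_0(P);(1-q)Q^0+qQ^1)$ is not affine on $[0,1]$.
\end{description}

If (C4) fails, then $F(\theta_0;\hat Q_{i,(0,k]})$ is a time average. Its mean does not depend on $k$, and so equals its limit $G(\theta_0)=0$. Hence (C4) holds whenever the FE estimating equation is biased at some law in $\cP$ and some length. It always holds in Problem L.

\begin{theorem}\label{thm1}
Consider Problem L or N.

(i) For each $M$ there is a constant $C$ such that, for all $n$ and all $T_1,\dots,T_n$,
\[
\sup_{P\in\cP(M)}\E\|\hat\theta-\theta_0\|^2\le CR .
\]

(ii) If (C4) holds, there are $M_0$ and $c>0$ such that, for all $M\ge M_0$, all $n$ and all $T_1,\dots,T_n$,
\[
\inf_{\check\theta}\sup_{P\in\cP(M)}\E\|\check\theta-\theta_0\|^2\ge cR ,
\]
where the infimum is over all estimators.
\end{theorem}

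Each term of $R$ is the price of one time scale. Fluctuations that last about $k$ periods can move $\theta_0$ by an amount of order $1/k$. In a series shorter than $k$ they look like part of the individual effect, so their contribution must be estimated from $n_k$ individuals. Since the contribution shrinks with $k$, the number $n_k$ may shrink too.

One may hope that weaker dependence reduces these prices. For Problem L we can say by how much. For $r\ge1$, let $\cP_r(M)$ consist of the laws in $\cP(M)$ that satisfy the following condition.

\begin{description}
\item[(C5)] Almost surely, $\|\Cov(z_{it},z_{i,t+h}\mid c_i)\|\le M(1+h)^{-r}$ for all $h\ge0$, and
\[
\Var\Big(\sum_{s,t}B_{st}\tilde z^{a}_{is}\tilde z^{b}_{it}\,\Big|\,c_i\Big)\le M\sum_{s,t}B_{st}^2
\]
for all finite arrays $(B_{st})$ and all coordinates $a,b$.
\end{description}

The second inequality is the usual consequence of bounded spectral densities and summable fourth cumulants. Define
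\[
R_r=\sum_{k\in\K}\frac1{\Lambda_k},\qquad \Lambda_k=k^{2r}+\sum_{i:T_i\ge k}\min\{kT_i,\,k^{2r}\}.
\]
Note that $R_1=R$.

\begin{theorem}\label{thm2}
Consider Problem L and let $r\ge1$. For each sufficiently large $M$ there are $c,C>0$ such that, for all $n$ and all $T_1,\dots,T_n$,
\[
cR_r\le\inf_{\check\theta}\sup_{P\in\cP_r(M)}\E\|\check\theta-\theta_0\|^2\le CR_r .
\]
\end{theorem}

The estimator that attains $R_r$ is given in Appendix \ref{app:upper} and depends on $r$. The minimum in $\Lambda_k$ reflects two sources of noise. A series of length $T_i$ measures its own scale-$k$ component with variance of order $1/(kT_i)$. That component may itself vary across individuals with variance of order $k^{-2r}$. The two rates found by \citet{GK14} thus reappear at every time scale.

\begin{remark}[Relation with multilevel Monte Carlo]\label{rem:mlmc}
The difference between a statistic and the average of its two half-sample versions is known in nested simulation \citep{BHR15,BGP19}. For i.i.d.\ draws, \citet{BGP19} show that its variance is $O(k^{-2})$ for smooth functionals. They also recommend level probabilities proportional to $k^{-3/2}$, which we use below. Theorem \ref{thm1}(i) and the sufficiency of \eqref{test} adapt this idea to dependent series and to lengths that the statistician may not have chosen. Those papers analyze particular simulation schemes. They do not contain our lower bounds over all estimators, or Theorem \ref{thm2}.
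\end{remark}

\begin{remark}[Relation with work on unbalanced panels]
\citet{DJ15} and \citet{FW18} discuss bias corrections for unbalanced panels whose average length diverges. \citet{CS26} develop a theory for two-way FE estimators that allows selection on past outcomes. They require a correct conditional mean, $n$ and $T$ of the same order, and a design in which each individual appears in at least a fixed fraction of the periods. Neither their setting nor ours contains the other.
\end{remark}

\section{Inference}\label{sec:inference}

\subsection{An integral test}\label{sec:test}

Let the lengths be i.i.d.\ with $S(k)=\Pr(T_i\ge k)$. Since $S$ is monotone, \eqref{test} is equivalent to $\sum_{k\in\K}1/\{k^2S(k)\}<\infty$. Define
\[
\Sigma=\sum_{k,l\in\K}\frac{\Cov(\Delta_{ik}(\theta_0),\Delta_{il}(\theta_0))}{S(\min\{k,l\})},\qquad V=J^{-1}\Sigma J^{-1\prime}.
\]

\begin{theorem}\label{thm3}
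Consider Problem L or N with i.i.d.\ lengths.

(i) If \eqref{test} holds, then for every $P\in\cP$ the series $\Sigma$ converges and $\sqrt n(\hat\theta-\theta_0)\stackrel d\to N(0,V)$.

(ii) If \eqref{test} fails and (C4) holds, then for every sequence of estimators $\check\theta_n$ there is a law $P\in\cP$, not depending on $n$, under which $\sqrt n(\check\theta_n-\theta_0)$ is not bounded in probability.

(iii) Suppose in addition to (ii) that $\E[T_i1\{T_i\ge k\}]\le CkS(k)$ for all $k$. Let $\bar\alpha(h)>0$ be any nonincreasing sequence. Then the law in (ii) can be chosen so that, given $c_i$, the $\alpha$-mixing coefficients of $\{z_{it}\}$ are at most $\bar\alpha(h)$ for all $h\ge1$.
\end{theorem}

The extra condition in (iii) holds for Pareto tails with $\tau>1$, for geometric attrition and for bounded lengths. For such distributions, \eqref{test} is the exact boundary under short memory, under geometric mixing, and under any faster positive rate. In Problem L, two periods would suffice if the observations were known to be independent given $c_i$. Part (iii) shows that this conclusion does not survive arbitrarily weak dependence of unknown range.

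\subsection{Clustered covariance matrix and cross section bootstrap}\label{sec:ccm}

The clustered estimator of \citet{A87} needs one change. The individual levels do not have mean zero at $\theta_0$, so each is centered separately. Put $\hat J=\partial_\theta\hat G(\hat\theta)$ and
\[
\hat g_i=\sum_{k\in\K,\,k\le T_i}\frac{\Delta_{ik}(\hat\theta)-\bar\Delta_k(\hat\theta)}{n_k},\qquad 
\hat V=\hat J^{-1}\Big(n\sum_{i=1}^n\hat g_i^{\otimes2}\Big)\hat J^{-1\prime}.
\]
The cross section bootstrap draws $n$ individuals with replacement, each with its whole observed series, and recomputes \eqref{est}. Call the result $\hat\theta^*$.

\begin{proposition}\label{prop1}
Under the conditions of Theorem \ref{thm3}(i), $\hat V\stackrel{\Pr}\to V$. Moreover, the conditional law of $\sqrt n(\hat\theta^*-\hat\theta)$ given the data converges weakly in probability to $N(0,V)$.
\end{proposition}

Hence Wald tests and bootstrap confidence intervals are asymptotically valid when $V$ is nonsingular. Neither requires knowledge of $S$.

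\begin{remark}[Follow-up that depends on the observed history]
Suppose that individuals remain i.i.d., but that $\pi_{ik}=\Pr(T_i\ge k\mid c_i,z_{i1},z_{i2},\dots)$ is a known function of $z_{i1},\dots,z_{i,k-1}$. Suppose also that $\pi_{ik}\ge S(k)$ for a nonincreasing $S$ satisfying \eqref{test}. Let $g_i=\sum_{k\in\K,\,k\le T_i}\Delta_{ik}/\pi_{ik}$. Conditioning on the latent sequence and using Lemma \ref{lem1} gives $\E[g_i]=G$ and
\[
\E\|g_i\|_\HH^2\le C\sum_{k\le l}\frac1{klS(k)}<\infty .
\]
By Lemma \ref{lem3} and the central limit theorem, the zero of $\sum_ig_i$ is asymptotically normal about $\theta_0$ at rate $\sqrt n$.
\end{remark}

\subsection{Removing the growth condition at negligible cost}\label{sec:follow}

We return to Problem L under the conditions of \citet{GK14}. In addition to (C1), they assume that $A$ is nonsingular and that, for some $\delta>0$, $\E[\|\tilde z_{it}\|^{8+\delta}\mid c_i]$ is bounded. They also assume that the conditional mixing coefficients are bounded by constants $\alpha(h)$ with $\sum_hh\,\alpha(h)^{\delta/(8+\delta)}<\infty$.

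Let $\epsilon_{it}=\tilde y_{it}-\tilde x_{it}'\theta_0$. Put $d_{nT}=nT$ if $\E[\tilde x_{it}\epsilon_{it}\mid c_i]=0$ a.s., and $d_{nT}=n$ otherwise. Their Proposition 3.1 gives, whenever $T=T(n)\to\infty$,
\begin{equation}\label{gk}
\frac{\sqrt{d_{nT}}}{nT}\sum_{i=1}^n\sum_{t=1}^T\tilde x_{it}\epsilon_{it}\stackrel d\to N(0,\Omega),
\end{equation}
where $\Omega$ is the limit of the variance of the left side.

Suppose that the lengths are nonrandom and at least $T$. Let $\tilde\theta$ solve the linear equation
\begin{equation}\label{follow}
\frac1n\sum_{i=1}^nF(\theta;\hat Q_{i,(0,T]})+\sum_{j\ge1}\bar\Delta_{2^jT}(\theta)=0 .
\end{equation}

\begin{proposition}\label{prop2}
Assume the conditions just stated, and let $T=T(n)\to\infty$ at any rate. Choose lengths in $\{T,2T,4T,\dots\}$ with $n_{2^jT}=\lfloor nT^{-1/2}2^{-3j/2}\rfloor$ for $j\ge1$. Then $\sum_iT_i\le nT(1+2T^{-1/2})$ and
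\[
\sqrt{d_{nT}}(\tilde\theta-\theta_0)\stackrel d\to N(0,A^{-1}\Omega A^{-1}).
\]
\end{proposition}

This is the limit that the FE estimator would have if its entire bias were known and subtracted. The clustered covariance matrix from the first $T$ periods can be used for standard errors, because its consistency needs no growth condition \citep[Proposition 4.1]{GK14}.

\section{Examples of designs}\label{sec:examples}

{\em Example 1} (balanced panels). If all $T_i=T$, then $R_r\asymp n^{-1}+T^{-2r}$. With $N=nT$ observations, the smallest achievable order is $N^{-2r/(2r+1)}$.

{\em Example 2} (Pareto lengths). Let $T_i=\lfloor(n/i)^{1/\tau}\rfloor$ with $\tau>1$, so that the average length is bounded. Then $n_k=\lfloor nk^{-\tau}\rfloor$ and $\sum_{i:T_i\ge k}T_i\le Cnk^{1-\tau}$. Therefore $\Lambda_k\asymp k^{2r}+nk^{2-\tau}$, and
\[
R_r\asymp\begin{cases}n^{-1},&\tau<2,\\ n^{-1}\log n,&\tau=2,\\ n^{-2r/(2r+\tau-2)},&\tau>2.\end{cases}
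\]
Faster decay reduces the loss beyond $\tau=2$ but does not move the boundary.

{\em Example 3} (a budget of $N=\sum_iT_i$ observations). Lengths in $\K$ with $n_k=\lfloor nk^{-3/2}\rfloor$ give $N\le2.21n$ and $R\le3.42/n\le8/N$. The parametric rate in the total number of observations is therefore attained over $\cP(M)$.

A short panel with one long validation subsample cannot achieve this. Suppose that a design uses only the lengths $t_1<\dots<t_L$, and put $t_0=1/2$. The term of $R$ with $k\in(t_j,2t_j]$ shows that $R\ge t_{j+1}/(8Nt_j^2)$ for $0\le j<L$, and that $R\ge1/(4t_L^2)$. Iterating the first inequality gives $2t_L\le(8NR)^{2^L-1}$. The second then gives
\[
R\ge(8N)^{-1+1/(2^{L+1}-1)} .
\]
So over $\cP(M)$ the mean squared error is at least of order $N^{-2/3}$ with one length and $N^{-6/7}$ with two. No bounded number of distinct lengths gives $N^{-1}$.

\section{Concluding remarks}\label{sec:conclusion}

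For the stationary FE problems studied here, the cost of incidental parameters under misspecification is determined by how many individuals are observed at each time scale. The formula \eqref{R} gives this cost for every design, and \eqref{test} says when it is compatible with $\sqrt n$ inference.

The results have limits. The longest series must still grow: uniform $\sqrt n$ accuracy needs $\max_iT_i$ of order at least $n^{1/2}$ over $\cP(M)$, and $n^{1/(2r)}$ over $\cP_r(M)$. Long series must be representative, either directly or after reweighting by known probabilities. Time effects and nonstationary initial conditions are not covered. The lower bounds concern the misspecified model and need not hold in a correctly specified submodel. Finally, we have determined rates but not sharp constants, and we have not examined finite sample performance by simulation.

\appendix

\section{Proofs for Section \ref{sec:rates}}

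Sums over $k$ and $l$ run over $\K$ unless stated otherwise. Let $\HH$ be the $L^2$ Sobolev space of $\mathbb R^p$-valued functions on $\Theta$ of integer order $\ell>p/2+1$. It is a Hilbert space, and $\|\cdot\|_{C^1(\Theta)}\le C\|\cdot\|_\HH$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem1}
Under (C1) and (C2), $\E\|\Delta_{ik}\|_\HH^2\le C/k^2$ for $k=1$ and all even $k$. Moreover, for every $T\ge1$,
\[
\E F(\cdot;\hat Q_{i,(0,T]})+\sum_{j\ge1}\E\Delta_{i,2^jT}=G\quad\text{in }\HH .
\]
\end{lemma}

\begin{proof}
By stationarity the sum telescopes. For the second claim it therefore suffices to show that $\E F(\cdot;\hat Q_{i,(0,k]})\to G$ as $k\to\infty$.

In Problem L, $\|\Delta_{ik}\|_\HH\le C(|\delta^y_{ik}|^2+\|\delta^x_{ik}\|^2)$, and (C2) gives the bound. The covariance matrix of $\hat Q_{i,(0,k]}$ has mean $\E[\tilde z_{it}^{\otimes2}]-\E[(k^{-1}\sum_{t\le k}\tilde z_{it})^{\otimes2}]$. The last term is $O(1/k)$, which gives the limit.

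In Problem N, for a signed measure $D$ let $\|D\|_*$ be the $C^{\ell+2}(\Theta\times\Gamma)$ norm of $(Du,Dv)$. Given laws $Q^0$ and $Q^1$, put $D=Q^1-Q^0$ and $Q^q=Q^0+qD$. The implicit function $\gamma(\theta,Q^q)$ is smooth, with
\[
\partial_\theta\gamma=-(Q^q\partial_\gamma v)^{-1}Q^q\partial_\theta v,\qquad \partial_q\gamma=-(Q^q\partial_\gamma v)^{-1}Dv .
\]
Differentiate $F(\theta;Q^q)$ at most $\ell$ times in $\theta$ and $j\le2$ times in $q$. By induction, the result is a fixed polynomial in three groups of quantities: the entries of $(Q^q\partial_\gamma v)^{-1}$, the derivatives of $(Q^qu,Q^qv)$, and the derivatives of $(Du,Dv)$ of order at most $\ell+2$. The first two groups are bounded, and the polynomial is homogeneous of degree $j$ in the third. Hence
\[
\|\partial_q^jF(\cdot;Q^q)\|_\HH\le C\|D\|_*^j,\qquad j=0,1,2 .
\]
The case $j=0$ bounds $\Delta_{i1}$. For even $k$, the law $\hat Q_{i,(0,k]}$ is the midpoint of the two half-sample laws, so $\Delta_{ik}$ is a second difference in $q$. The cases $j=2$ and $j=1$ give
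\begin{gather*}
\|\Delta_{ik}\|_\HH\le C\|\hat Q_{i,(0,k/2]}-\hat Q_{i,(k/2,k]}\|_*^2,\\
\|F(\cdot;\hat Q_{i,(0,k]})-F(\cdot;Q_{c_i})\|_\HH\le C\|\hat Q_{i,(0,k]}-Q_{c_i}\|_* .
\end{gather*}
By Sobolev embedding, $\|D\|_*^4$ is at most a constant times a finite sum of integrals $\int_{\Theta\times\Gamma}|Df(\cdot;\theta,\gamma)|^4$, where each $f$ is a partial derivative of a component of $(u,v)$. These functions are bounded. So (C2) and Fubini's theorem give $\E\|\hat Q_{i,(0,k]}-Q_{c_i}\|_*^4\le C/k^2$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem2}
Assume (C1) and (C2), with nonrandom lengths. Let $\mathcal L=\{L,2L,4L,\dots\}$, where $L=1$ or $L$ is even. Then
\[
\E\Big\|\sum_{k\in\mathcal L}(\bar\Delta_k-\E\Delta_{1k})\Big\|_\HH^2\le C\sum_{k\in\mathcal L}\frac1{k^2(n_k+1)} .
\]
\end{lemma}

\begin{proof}
Let $k\le l$ be levels with $n_l>0$. The two averages have $n_l$ individuals in common, so Lemma \ref{lem1} gives
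\[
|\E\langle\bar\Delta_k-\E\Delta_{1k},\bar\Delta_l-\E\Delta_{1l}\rangle_\HH|\le\frac{n_l}{n_kn_l}\cdot\frac C{kl}.
\]
The sum over $l\ge k$ is at most $C/(k^2n_k)\le 2C/\{k^2(n_k+1)\}$. Let $k_*$ be the first level in $\mathcal L$ with $n_{k_*}=0$. The levels $k\ge k_*$ contribute a nonrandom term of norm at most $C/k_*$. Its square is bounded by a multiple of the term $k=k_*$ on the right side.
\end{proof}

\begin{lemma}\label{lem3}
Let $G\in C^1(\Theta)$ satisfy (C3). There is $M'$ such that the following holds whenever $e=\|\tilde G-G\|_{C^1}$ is small enough. The function $\tilde G$ satisfies (C3) with constant $M'$ and a zero $\theta_1$. Moreover, $\|\theta_1-\theta_0\|\le Me$ and
\[
\theta_1-\theta_0=-J^{-1}\tilde G(\theta_0)+o(e)\quad\text{as }e\to0 .
\]
\end{lemma}

\begin{proof}
By (C3), the singular values of $J$ are at least $1/M$. Choose an interior ball about $\theta_0$, of radius $\rho$, on which $\partial_\theta G$ is within $1/(4M)$ of $J$ in operator norm. For small $e$, the map $\theta\mapsto\theta-J^{-1}\tilde G(\theta)$ sends this ball into itself and has Lipschitz constant at most $1/2$. Let $\theta_1$ be its fixed point. On the ball, $\|\tilde G(\theta)\|\ge\|\theta-\theta_1\|/(2M)$. Off the ball, $\|\tilde G\|\ge\rho/M-e$. As $\Theta$ is bounded, (C3) follows. Finally, $\|\theta_1-\theta_0\|\le M\|G(\theta_1)\|\le Me$, and $0=\tilde G(\theta_0)+(J+o(1))(\theta_1-\theta_0)$.
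\end{proof}

\subsection{The upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm1}(i)]
Since $\|\hat G(\hat\theta)\|\le\|\hat G(\theta_0)\|$, condition (C3) gives
\begin{equation}\label{basic}
\|\hat\theta-\theta_0\|\le M\|G(\hat\theta)\|\le2M\sup_\Theta\|\hat G-G\| .
\end{equation}
Lemmas \ref{lem1} and \ref{lem2} give $\E\|\hat G-G\|_\HH^2\le CR$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm2}]
It suffices to estimate $W=\E[\tilde z_{it}^{\otimes2}]$ with mean squared error at most $CR_r$. We can then apply \eqref{basic} to $\hat G(\theta)=\hat W_{xy}-\hat W_{xx}\theta$.

We define statistics $D_k$ of a window $z_1,\dots,z_k$ for $k\in\K$, $k\ge2$. Put $D_2=\frac12(z_1-z_2)^{\otimes2}$ and $D_4=\frac12(z_1-z_3)^{\otimes2}-D_2$. For $m\in\K$, let $Z_j$ be the mean of $z_t$ over $((j-1)m,jm]$, and put
\[
D_{8m}=\frac18\sum_{j\in\{1,2\}}\sum_{j'\in\{5,6\}}(Z_j-Z_{j'})^{\otimes2}-\frac12(Z_1-Z_3)^{\otimes2}.
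\]
Let $\Xi_m$ be the symmetric part of $\Cov(Z_1,Z_3\mid c)$. By (C5), $\|\Xi_m\|\le Cm^{-r}$. By stationarity,
\[
\E[D_2+D_4\mid c]=\Var(z_1\mid c)-\Xi_1,\qquad \E[D_{8m}\mid c]=\Xi_m-\Xi_{2m}.
\]
Thus $\sum_{k\ge2}\E D_k=W$ and $\|\E[D_k\mid c]\|\le Ck^{-r}$.

For $T_i\ge k$, let $D_{ik}$ be the average of $D_k$ over the first $\lfloor T_i/k\rfloor$ disjoint windows of individual $i$. Put $\lambda_{ik}=1\{T_i\ge k\}\min\{kT_i,k^{2r}\}/\Lambda_k$ and
\[
\hat W=\sum_{i=1}^nY_i,\qquad Y_i=\sum_{2\le k\le T_i}\lambda_{ik}D_{ik}.
\]
Note that $\sum_i\lambda_{ik}=1-k^{2r}/\Lambda_k\le1$.

We have $D_{ik}=\sum_{s,t}B^{(k)}_{st}\tilde z_{is}\tilde z_{it}'$ for coefficients with $\max_{s,t}|B^{(k)}_{st}|\le C/(kT_i)$ and $\sum_{s,t}|B^{(k)}_{st}|\le C$. Hence $|\sum_{s,t}B^{(k)}_{st}B^{(l)}_{st}|\le C/(lT_i)$. Using (C5) and $\lambda_{ik}\le kT_i/\Lambda_k$, we obtain
\[
\sum_i\E\|Y_i-\E[Y_i\mid c_i]\|^2\le C\sum_{k\le l}\sum_i\frac{\lambda_{ik}\lambda_{il}}{lT_i}\le C\sum_{k\le l}\frac{k/l}{\Lambda_k}\le CR_r .
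\]
Using $\lambda_{ik}\le k^{2r}/\Lambda_k$, we obtain
\[
\sum_i\E\|\E[Y_i\mid c_i]\|^2\le C\sum_{k\le l}\sum_i\frac{\lambda_{ik}\lambda_{il}}{(kl)^r}\le C\sum_{k\le l}\frac{(k/l)^r}{\Lambda_k}\le CR_r .
\]
As the $Y_i$ are independent, these two displays bound the variance of $\hat W$. Since $\Lambda_l\ge l^{2r}$, its squared bias is at most
\[
C\Big(\sum_k\frac{k^r}{\Lambda_k}\Big)^2\le C\sum_{k\le l}\frac{(k/l)^r}{\Lambda_k}\le CR_r .\qedhere
\]
\end{proof}

\subsection{A family of Gaussian panels}

Let $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance. It dominates total variation. Its square is jointly convex, subadditive over products, not increased by Markov kernels, and bounded by the Kullback--Leibler divergence.

Define the flat-top function
\[
\psi(x)=-2(1-|x|)_++5(1-|x|/2)_+-2(1-|x|/4)_+ .
\]
Then $|\psi|\le1$, $\psi=1$ on $[-1,1]$, $\psi=0$ outside $(-4,4)$, and $\sum_{h\in\mathbb Z}\psi(h/k)=0$ for all $k$. Let $\Psi_k(\omega)=\sum_h\psi(h/k)\cos(h\omega)$ for $|\omega|\le\pi$. The zero sum gives $|\Psi_k(\omega)|\le16k^2|\omega|$. Since $\Psi_k$ is a combination of three Fej\'er kernels, we also have $|\Psi_k(\omega)|\le5\pi^2/(k\omega^2)$. Summing over dyadic $k$ yields
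\[
C_0:=\sup_\omega\sum_k|\Psi_k(\omega)|/k<\infty .
\]
Put $\varepsilon_0=\min\{1/(4C_0),1/8\}$.

Fix $m\in\mathbb R$ and numbers $0<a_k\le\varepsilon_0/k$. Let $\mathcal B=\prod_k[-a_k,a_k]$, with the product topology. For $b\in\mathcal B$, generate an individual as follows.
\begin{enumerate}
\item Draw i.i.d.\ $\zeta_k$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. Put $s_k=b_k+a_k\zeta_k$ and $s=\sum_ks_k$, so that $|s|\le1/2$.
\item Draw $\mu\sim N(m,1-s)$, and let the individual effect be $c=(\mu,(s_k)_k)$.
\item Let $U_t=\mu+\xi_t$. Given $c$, the process $\xi$ is centered, stationary and Gaussian, with autocovariance $1\{h=0\}+\sum_ks_k\psi(h/k)$.
\end{enumerate}
Since $|\sum_ks_k\Psi_k|\le1/2$, the process $\xi$ exists, and its covariance matrices have all eigenvalues in $[1/2,3/2]$. Raising $s_k$ moves variance from the individual effect to a component that is perfectly correlated over $k$ periods. A series of length at most $k$ does not register the change.

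\begin{lemma}\label{lem4}
Let $P_b^T$ be the law of $(U_1,\dots,U_T)$. There is an absolute constant $C$ such that, whenever $b$ and $b+\nu$ belong to $\mathcal B$,
\begin{equation}\label{hell}
H^2(P^T_b,P^T_{b+\nu})\le C\sum_{k\le T}\nu_k^2\min\{kT,a_k^{-2}\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\nu=\nu^{(1)}+\nu^{(2)}$, where $\nu^{(1)}$ keeps the coordinates with $k\le T$ and $a_k^{-2}\le kT$. We move from $b$ to $b+\nu^{(1)}$ and then to $b+\nu$, and use the triangle inequality.

The data are obtained from $(s_k)_k$ by a Markov kernel that does not depend on $b$. The square root of the density of $\zeta_k$ has a derivative of squared $L^2$ norm $\pi^2/4$. So the first move has $H^2\le(\pi^2/4)\sum_k(\nu^{(1)}_k/a_k)^2$.

For the second move, convexity allows us to condition on $(\zeta_k)_k$. The data are then Gaussian with mean $m\one$ and covariance matrix with entries
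\[
1\{t=t'\}+1-\sum_{k\le T}s_k\{1-\psi((t-t')/k)\}.
\]
The terms with $k>T$ have vanished because $\psi=1$ on $[-1,1]$. This matrix is the covariance matrix of $\xi$ plus $(1-s)\one\one'$. It is therefore at least $\Pi^{-1}/2$, where $\Pi=(I+\one\one')^{-1}$.

Call the two covariance matrices $\Omega_0$ and $\Omega_1$, and let $E=\Omega_1-\Omega_0$. The sum of the two Kullback--Leibler divergences is
\[
\tfrac12\tr(\Omega_0^{-1}E\,\Omega_1^{-1}E)\le2\|\Pi^{1/2}E\,\Pi^{1/2}\|^2 .
\]
Here $E_{tt'}=\chi(t-t')-\chi(0)$ with $\chi(h)=\sum_{k\le T}\nu^{(2)}_k\psi(h/k)$. Since $\Pi\le I$ and $\one'\Pi\one\le1$,
\[
\|\Pi^{1/2}E\,\Pi^{1/2}\|\le\sqrt T\|\chi\|_{\ell^2}+|\chi(0)|\le2\sqrt T\|\chi\|_{\ell^2}.
\]
Finally,
\[
\|\chi\|_{\ell^2}^2\le8\sum_{k,l\le T}|\nu^{(2)}_k\nu^{(2)}_l|\min\{k,l\}\le C\sum_{k\le T}k(\nu^{(2)}_k)^2,
\]
because $\min\{k,l\}/\sqrt{kl}$ has bounded row sums on $\K\times\K$.
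\end{proof}

\subsection{Transfer to a general problem}

\begin{lemma}\label{lem5}
Assume (C4). There are $\varepsilon_1\in(0,\varepsilon_0]$, $\kappa>0$ and $M_0$ with the following property. For every sequence $0<a_k\le\varepsilon_1/k$ there is a family $\{P_b:b\in\mathcal B\}\subset\cP(M_0)$ such that:

(i) the laws of $(z_1,\dots,z_T)$ satisfy \eqref{hell};

(ii) $\theta_0(P_b)$ is continuous in $b$, and $\|\theta_0(P_{b+\nu})-\theta_0(P_b)\|\ge\kappa|\sum_k\nu_k|$;

(iii) the conditional $\alpha$-mixing coefficient at lag $h\ge1$ is at most $16\sum_{k>h/4}ka_k$.
\end{lemma}

\begin{proof}
Take $P,Q^0,Q^1$ from (C4), and write $Q^q=(1-q)Q^0+qQ^1$. Let $G$ and $\theta_0$ refer to $P$. We may assume that under $P$ the $z_t$ are i.i.d.\ given $c$, since this replacement preserves $G$ and preserves (C2) up to a constant.

Under a law $P_b'$, generate $(c,U)$ as above and then draw the $z_t$ independently from $Q^{\Phi(U_t)}$. Put $P_b=(1-\varepsilon)P+\varepsilon P'_b$, where the individual effect also records the mixture component. The constants $m$ and $\varepsilon$ are chosen below. Claim (i) follows from Lemma \ref{lem4}, because the data are obtained from $U$ by a fixed Markov kernel.

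{\bf Step 1}: (short memory). Let $f$ be as in (C2). Under $P'_b$,
\[
f(z_t)-Q_cf=\{f(z_t)-Q^{\Phi(U_t)}f\}+(Q^1f-Q^0f)\{\Phi(U_t)-\E[\Phi(U_t)\mid c]\}.
\]
Given $(c,U)$, the first terms are independent, centered and bounded. Given $c$, the sum $\sum_{t\le k}\Phi(U_t)$ is a $C\sqrt k$-Lipschitz function of a standard Gaussian vector, so Gaussian concentration applies. Both sums over $t\le k$ thus have fourth moment at most $Ck^2$. This gives (C2) uniformly in $b$ and $(a_k)$.

{\bf Step 2}: (mixing). Condition on $c$. The covariance of a past event and a future event of $z$ is the covariance of two $[0,1]$-valued functions of the past and the future of $\xi$. It is therefore bounded by their maximal correlation. For a Gaussian process, this equals the supremum of the correlations between linear combinations \citep{KR60}. The covariance matrices of $\xi$ are at least $I/2$. So at lag $h$ this supremum is at most
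\[
2\sum_{j\ge h}|\Cov(\xi_1,\xi_{1+j}\mid c)|\le16\sum_{k>h/4}ka_k .
\]
This proves (iii).

{\bf Step 3}: (the estimating equation moves). Under $P'_b$ we have $Q_c=Q^{q}$ with $q=\Phi(\mu/\sqrt{2+s})$. With $Z\sim N(0,1)$, define the smooth function
\[
g(\theta,s)=\E F(\theta;Q^{\Phi(X_s)}),\qquad X_s=\frac{m+\sqrt{1-s}\,Z}{\sqrt{2+s}} .
\]
Let $f_0(q)=F(\theta_0;Q^q)$ and $f_1=f_0\circ\Phi$. At $s=0$ we have $\partial_sX_s=-Z/(2\sqrt2)-X_0/4$. Gaussian integration by parts gives
\[
\partial_sg(\theta_0,0)=-\tfrac14\E[f_1''(X_0)+X_0f_1'(X_0)]=-\tfrac14\E[f_0''(\Phi(X_0))\phi(X_0)^2].
\]
By (C4), the continuous integrable function $f_0''(\Phi)\phi^2$ is not identically zero. Convolution with a Gaussian density is injective. Hence we can fix $m$ and a coordinate $j$ with $\partial_sg^j(\theta_0,0)\ne0$. Choose $\rho,\kappa_0>0$ such that $\partial_sg^j$ has constant sign and absolute value at least $\kappa_0$ for $\|\theta-\theta_0\|\le\rho$ and $|s|\le\rho$. Put $\varepsilon_1=\min\{\varepsilon_0,\rho/4\}$, so that always $|s|\le\rho$.

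{\bf Step 4}: (the parameter moves). The population equation under $P_b$ is
\[
G_b(\theta)=(1-\varepsilon)G(\theta)+\varepsilon\,\E\, g\Big(\theta,\sum_kb_k+\sum_ka_k\zeta_k\Big),
\]
and $\|G_b-G\|_{C^1}\le C\varepsilon$. By Lemma \ref{lem3}, we can fix $\varepsilon>0$ so that every $G_b$ satisfies (C3) with a common constant and has its zero $\theta_b$ within $\rho$ of $\theta_0$. With $b'=b+\nu$,
\[
\varepsilon\kappa_0\Big|\sum_k\nu_k\Big|\le|G^j_{b'}(\theta_b)-G^j_b(\theta_b)|=|G^j_{b'}(\theta_b)-G^j_{b'}(\theta_{b'})|\le C\|\theta_b-\theta_{b'}\| .
\]
In the other direction, (C3) gives $\|\theta_b-\theta_{b'}\|\le C\|G_{b'}(\theta_b)\|\le C|\sum_k\nu_k|$. Since $\sum_ka_k<\infty$, this implies continuity in $b$.
\end{proof}

\subsection{The lower bounds}

Consider any family with properties (i) and (ii) of Lemma \ref{lem5}. Put
\[
\Lambda_k^a=a_k^{-2}+\sum_{i:T_i\ge k}\min\{kT_i,a_k^{-2}\},\qquad R^a=\sum_k\frac1{\Lambda^a_k},\qquad \nu_k=\frac{\delta}{\Lambda_k^a\sqrt{R^a}},
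\]
where $0<\delta\le1$. Then $\sum_k\nu_k^2\Lambda_k^a=\delta^2$, and in particular $\nu\in\mathcal B$. By \eqref{hell}, the laws of the whole sample under $P_0$ and $P_\nu$ satisfy $H^2\le C\delta^2$. Fix $\delta$ so that this is at most $1/4$.

The two parameter values are at least $\kappa\delta\sqrt{R^a}$ apart, and the two laws are within $1/2$ in total variation. Under one of them, any estimator therefore has error at least $\kappa\delta\sqrt{R^a}/2$ with probability at least $1/4$. Thus
\begin{equation}\label{two}
\inf_{\check\theta}\sup_{b\in\mathcal B}\E\|\check\theta-\theta_0(P_b)\|^2\ge\kappa^2\delta^2R^a/16 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}(ii)]
Apply Lemma \ref{lem5} with $a_k=\varepsilon_1/k$. Then $\Lambda_k^a\le\varepsilon_1^{-2}k^2(n_k+1)$, so $R^a\ge\varepsilon_1^2R$. Now use \eqref{two}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm2}]
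Use the Gaussian family with $m=0$ and $a_k=\varepsilon_0k^{-r}$. Let $y_t=U_t$ and $x_t=(U_t,0,\dots,0)'+e_t$, where the $e_t$ are i.i.d.\ $N(0,I_p)$ and independent of $(c,U)$. This is a regression with a mismeasured regressor.

Given $c$, the process $z$ is Gaussian and its covariance matrices have uniformly bounded operator norm. This gives (C2) and the variance bound in (C5). For $h\ge1$, its autocovariances have norm at most $C\sum_{k>h/4}a_k\le Ch^{-r}$. With $w=1+\sum_kb_k\in[1/2,3/2]$, we have $A\ge I$ and $\theta_0=(w/(1+w),0,\dots,0)'$.

So the family lies in $\cP_r(M)$ for large $M$, and it has properties (i) and (ii) of Lemma \ref{lem5}, with $\kappa=4/25$. Since $R^a\ge\varepsilon_0^2R_r$, the claim follows from \eqref{two}.
\end{proof}

\section{Proofs for Section \ref{sec:inference}}

We use the fact that $\E[1/(1+X)]\le1/(nq)$ for $X\sim\mathrm{Bin}(n,q)$. For $L\in\K$, put $\rho_L=\sum_{k>L}1/\{k^2S(k)\}$. Under \eqref{test}, $\rho_L\to0$ as $L\to\infty$.

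\subsection{Proof of Theorem \ref{thm3}}

{\bf Part (i)}: Apply Lemma \ref{lem2} conditionally on the lengths and take expectations. This gives $n\E\|\hat G-G\|_\HH^2\le C$ and
\begin{equation}\label{tail}
n\,\E\Big\|\sum_{k>L}(\bar\Delta_k-\E\Delta_{1k})\Big\|_\HH^2\le C\rho_L\quad\text{for all }n.
\end{equation}
By Lemma \ref{lem3}, $\sqrt n(\hat\theta-\theta_0)=-J^{-1}\sqrt n\,\hat G(\theta_0)+o_\Pr(1)$. For fixed $L$, since $n_k/n\to S(k)>0$,
\[
\sqrt n\sum_{k\le L}(\bar\Delta_k-\E\Delta_{1k})(\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\eta_i^L+o_\Pr(1),
\]
where
\[
\eta^L_i=\sum_{k\le L}\frac{1\{T_i\ge k\}}{S(k)}(\Delta_{ik}-\E\Delta_{1k})(\theta_0).
\]
The $\eta_i^L$ are i.i.d.\ and centered. Their covariance matrix $\Sigma_L$ is the part of $\Sigma$ with $k,l\le L$. For $k\le l$, the $(k,l)$ term of $\Sigma$ has norm at most $C/\{klS(k)\}$. So the series converges absolutely and $\Sigma_L\to\Sigma$. The central limit theorem and \eqref{tail} now give $\sqrt n\,\hat G(\theta_0)\stackrel d\to N(0,\Sigma)$.

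{\bf Parts (ii) and (iii)}: Use the family of Lemma \ref{lem5}. For (ii), take $a_k=\varepsilon_1/k$. For (iii), take $a_k=\min\{\varepsilon_1/k,\bar\alpha(4k)/(32k^2)\}$, so that the mixing coefficients are at most $\bar\alpha(h)$. In both cases
\[
\E[\min\{kT_i,a_k^{-2}\}1\{T_i\ge k\}]\le Ck^2S(k).
\]
Let $\Pr_b^n$ be the law of the whole sample, including the lengths. By \eqref{hell},
\begin{equation}\label{helln}
H^2(\Pr^n_b,\Pr^n_{b+\nu})\le Cn\sum_k\nu_k^2k^2S(k).
\end{equation}
For fixed $n$, the map $b\mapsto\Pr^n_b$ is continuous in total variation. Indeed, \eqref{hell} gives continuity for each value of the lengths, and dominated convergence applies.

Suppose that $\sqrt n(\check\theta_n-\theta_0(P_b))$ is bounded in probability for every $b\in\mathcal B$. Then $\mathcal B$ is the union over integers $K\ge1$ of the sets
\[
\mathcal B_K=\{b:\ \Pr^n_b(\sqrt n\|\check\theta_n-\theta_0(P_b)\|>K)\le1/4\text{ for all }n\}.
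\]
These sets are closed, by the continuity of $\Pr_b^n$ and $\theta_0(P_b)$ and by Fatou's lemma. The space $\mathcal B$ is compact and metrizable. By Baire's theorem, some $\mathcal B_K$ has an interior point. So there are $L$ and $b^0\in\mathcal B$, with $b_k^0=0$ for $k>L$, such that $\mathcal B_K$ contains every $b\in\mathcal B$ that agrees with $b^0$ for $k\le L$.

Because \eqref{test} fails, for any $\delta>0$ there is a finitely supported sequence $(\omega_k)_{k>L}$ with
\[
\sum_k\omega_k=1,\qquad \sum_k\omega_k^2k^2S(k)\le\delta .
\]
If $S$ eventually vanishes, put all the mass at one large $k$. Otherwise take $\omega_k$ proportional to $1/\{k^2S(k)\}$ on a sufficiently long range.

Let $b^n=b^0+3K\omega/(\kappa\sqrt n)$. For large $n$ it lies in $\mathcal B$, and hence in $\mathcal B_K$. By Lemma \ref{lem5}(ii), $\sqrt n\|\theta_0(P_{b^n})-\theta_0(P_{b^0})\|\ge3K$. The events $\{\sqrt n\|\check\theta_n-\theta_0(P_b)\|\le K\}$ for $b=b^0$ and $b=b^n$ are therefore disjoint. Each has probability at least $3/4$ under its own law, so the two laws are at least $1/2$ apart in total variation. But \eqref{helln} bounds the square of that distance by $9CK^2\delta/\kappa^2$. For small $\delta$ this is a contradiction. \qed

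\subsection{Proof of Proposition \ref{prop1}}

{\bf Covariance matrix}: We have $\hat J\stackrel\Pr\to J$, since $\hat\theta$ is consistent and $\|\hat G-G\|_{C^1}\stackrel\Pr\to0$. Split $\hat g_i=\hat g_i^{\le L}+\hat g_i^{>L}$ according to the level $k$. For fixed $L$,
\[
\|n\hat g_i^{\le L}-\eta^L_i\|\le o_\Pr(1)\Big(1+\sum_{k\le L}\|\Delta_{ik}\|_\HH\Big),
\]
where the factor $o_\Pr(1)$ does not depend on $i$. The law of large numbers gives $n\sum_i(\hat g_i^{\le L})^{\otimes2}\stackrel\Pr\to\Sigma_L$.

Given the lengths, $\E\|\Delta_{ik}-\bar\Delta_k\|^2_\HH\le C/k^2$. Counting common individuals as in Lemma \ref{lem2}, we obtain
\[
n\,\E\sum_i\|\hat g_i^{>L}\|^2\le Cn\,\E\sum_{L<k\le l}\frac{1\{n_k>0\}}{kl\,n_k}\le C\rho_L .
\]
Apply the Cauchy--Schwarz inequality to the cross terms and let $L\to\infty$.

{\bf Bootstrap}: Let $w_i$ be the number of times individual $i$ is drawn, and let $n_k^*=\sum_{i:T_i\ge k}w_i$. We first show that Lemma \ref{lem2} holds for the bootstrap averages $\bar\Delta_k^*$, with the expectation taken over the data and the weights.

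Fix the lengths. Given the weights, the inner product in that proof, for $k\le l$ and $n_l^*>0$, has expectation at most
\[
\frac C{kl}\cdot\frac{\sum_{i:T_i\ge l}w_i^2}{n_k^*n_l^*}
\]
in absolute value. Given $(n_k^*,n_l^*)$, the weights in this sum are multinomial, so the sum has mean at most $n_l^*+(n_l^*)^2/n_l$. Also $\E[n_l^*\mid n_k^*]=n_k^*n_l/n_k$ and $\E[1\{n_k^*>0\}/n_k^*]\le2/n_k$. The displayed bound therefore has mean at most $3C/(kl\,n_k)$.

The empty levels contribute a squared norm of at most $C\sum_{k\in\mathcal L}k^{-2}1\{n_k^*=0\}$, and $\Pr(n_k^*=0)\le e^{-n_k}\le1/(n_k+1)$. This proves the bootstrap version of Lemma \ref{lem2}, and hence of \eqref{tail}.

By Lemma \ref{lem3}, under the joint law of the data and the weights,
\[
\sqrt n(\hat\theta^*-\hat\theta)=-J^{-1}\sqrt n\sum_k(\bar\Delta^*_k-\bar\Delta_k)(\theta_0)+o_\Pr(1).
\]
The levels $k\le L$ form a smooth function of sample means of i.i.d.\ square integrable vectors. By the bootstrap central limit theorem and delta method \citep[Theorems 23.4 and 23.5]{V98}, their contribution converges conditionally to $N(0,J^{-1}\Sigma_LJ^{-1\prime})$. The levels $k>L$ contribute a term with second moment at most $C\rho_L$. Let $n\to\infty$ and then $L\to\infty$. The expected bounded Lipschitz distance between the bootstrap law and $N(0,V)$ then tends to zero. \qed

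\subsection{Proof of Proposition \ref{prop2}}

The number of observations beyond the first $T$ periods is
\[
\sum_{j\ge1}n_{2^jT}2^{j-1}T\le\tfrac12n\sqrt T\sum_{j\ge1}2^{-j/2}\le2n\sqrt T .
\]
Condition (C2) holds by the inequality of \citet{Y80}. So Lemmas \ref{lem1} and \ref{lem2} apply on any ball containing $\theta_0$.

Write the left side of \eqref{follow} as $\tilde G(\theta_0)-\tilde A(\theta-\theta_0)$. By (C2) and Lemma \ref{lem1}, $\E\|\tilde A-A\|\le C(n^{-1/2}+T^{-1})\to0$. Let
\[
X_i=\Big(\frac1T\sum_{t\le T}\tilde x_{it}\Big)\Big(\frac1T\sum_{t\le T}\epsilon_{it}\Big).
\]
Since $\E[\tilde x_{it}\epsilon_{it}]=0$ and $G(\theta_0)=0$, Lemma \ref{lem1} gives $\E X_i=\sum_{j\ge1}\E\Delta_{1,2^jT}(\theta_0)$. Therefore
\[
\tilde G(\theta_0)=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\tilde x_{it}\epsilon_{it}-\frac1n\sum_{i=1}^n(X_i-\E X_i)+\sum_{j\ge1}(\bar\Delta_{2^jT}-\E\Delta_{1,2^jT})(\theta_0).
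\]
By (C2), the second term has second moment at most $C/(nT^2)$. By Lemma \ref{lem2}, the third has second moment at most
\[
C\sum_{j\ge1}\frac{T^{1/2}2^{3j/2}}{4^jT^2n}\le\frac C{nT^{3/2}} .
\]
Both bounds are $o(1/d_{nT})$. The result follows from $\tilde\theta-\theta_0=\tilde A^{-1}\tilde G(\theta_0)$ and \eqref{gk}. \qed

\begin{thebibliography}{99}
\bibitem[Arellano(1987)]{A87} Arellano, M. (1987). Computing robust standard errors for within-groups estimators. {\em Oxford Bull. Econ. Statist.} 49, 431--434.
\bibitem[Beyhum et~al.(2026)]{BDPW26} Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\bibitem[Blanchet et~al.(2019)]{BGP19} Blanchet, J.H., Glynn, P.W. and Pei, Y. (2019). Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.
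\bibitem[Bonhomme et~al.(2024)]{BJW24} Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.
\bibitem[Bujok et~al.(2015)]{BHR15} Bujok, K., Hambly, B.M. and Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. {\em Methodol. Comput. Appl. Probab.} 17, 579--604.
\bibitem[Czarnowske and Stammann(2026)]{CS26} Czarnowske, D. and Stammann, A. (2026). Inference for fixed effects estimators when panels are unbalanced. arXiv:2607.10246.
\bibitem[Dhaene and Jochmans(2015)]{DJ15} Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. {\em Rev. Econ. Stud.} 82, 991--1030.
\bibitem[Fern\'andez-Val and Weidner(2018)]{FW18} Fern\'andez-Val, I. and Weidner, M. (2018). Fixed effects estimation of large-$T$ panel data models. {\em Annu. Rev. Econ.} 10, 109--138.
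\bibitem[Galvao and Kato(2014)]{GK14} Galvao, A.F. and Kato, K. (2014). Estimation and inference for linear panel data models under misspecification when both $n$ and $T$ are large. arXiv:1403.2085.
\bibitem[Giles(2008)]{G08} Giles, M.B. (2008). Multilevel Monte Carlo path simulation. {\em Oper. Res.} 56, 607--617.
\bibitem[Hahn and Kuersteiner(2011)]{HK11} Hahn, J. and Kuersteiner, G. (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. {\em Econometric Theory} 27, 1152--1191.
\bibitem[Hahn and Newey(2004)]{HN04} Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. {\em Econometrica} 72, 1295--1319.
\bibitem[Kolmogorov and Rozanov(1960)]{KR60} Kolmogorov, A.N. and Rozanov, Yu.A. (1960). On strong mixing conditions for stationary Gaussian processes. {\em Theory Probab. Appl.} 5, 204--208.
\bibitem[McLeish(2011)]{M11} McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. {\em Monte Carlo Methods Appl.} 17, 301--315.
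\bibitem[Neyman and Scott(1948)]{NS48} Neyman, J. and Scott, E.L. (1948). Consistent estimates based on partially consistent observations. {\em Econometrica} 16, 1--32.
\bibitem[Nickell(1981)]{N81} Nickell, S. (1981). Biases in dynamic models with fixed effects. {\em Econometrica} 49, 1417--1426.
\bibitem[Okui and Yanagi(2019)]{OY19} Okui, R. and Yanagi, T. (2019). Panel data analysis with heterogeneous dynamics. {\em J. Econometrics} 212, 451--475.
\bibitem[Percival(1995)]{P95} Percival, D.B. (1995). On estimation of the wavelet variance. {\em Biometrika} 82, 619--631.
\bibitem[Rhee and Glynn(2015)]{RG15} Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. {\em Oper. Res.} 63, 1026--1043.
\bibitem[van der Vaart(1998)]{V98} van der Vaart, A.W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.
\bibitem[Yokoyama(1980)]{Y80} Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. {\em Z. Wahrsch. Verw. Gebiete} 52, 45--57.
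\end{thebibliography}

\end{document}
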